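# Optimal Regret without Optimal-Arm Feedback under Adversarial Reporting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits in which rewards are reported late or never, and a report does not say which pull produced it. For iid reward-dependent delays, Han (2026) bounded the cost of delay by \(O(D\log^2D/\alpha)\), where \(D\) is the largest suboptimal-arm delay quantile at level \(1-(1-\alpha)\Delta_i\). We remove both logarithms and the iid assumption on delays. Historical Optimism with Pauses (HOP) has the same statistical term and a delay term \(O(D/\alpha)\), even if an adversary who knows every reward schedules the reports. Nothing is assumed about the reports of optimal arms. The new term is optimal: every learner that tolerates arbitrary optimal-arm reporting pays \(\Omega(D/\alpha)\), already on an iid instance. The pauses are needed, since Han's balanced rules can incur regret \(\Omega(D\log D)\) in this model.

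## 1. Introduction

A review desk that grades the predictions of several models seldom works at a steady pace. It may release verdicts in batches, handle errors first in one week and last in the next, or stop grading a model. If a verdict names only the model, then a model that errs often can look exactly like one whose backlog of errors is being cleared.

Lancewicki et al. (2021) asked whether the cost of reward-dependent delays can be bounded by the largest delay quantile among the suboptimal arms. Han (2026) answered this for iid delays, up to logarithms. Fix \(c\in[0,1)\) and write \(\alpha=1-c\). Let \(D_c\) be the largest suboptimal-arm quantile at level \(1-c\Delta_i\), and let \(S_T=\log(eKT)\sum_{i:\Delta_i>0}\Delta_i^{-1}\). Han's Balanced Historical Optimism (BHO) has regret
\[
O\Bigl(\frac{S_T}{\alpha^2}+\frac{D_c\log^2(e\min\{D_c,T\})}{\alpha}\Bigr).
\]
That paper leaves open whether the delay term needs its logarithms or its factor \(1/\alpha\).

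We give a learner, HOP, with regret
\[
O\Bigl(\frac{S_T}{\alpha^2}+\frac{D_c}{\alpha}\Bigr).
\]
This is a special case of Theorem 1, which assumes no delay law. On one event, determined by the rewards alone, the theorem holds for every reporting schedule, with cutoffs read off the run afterward.

HOP adds pauses to BHO's choice rule. A paused arm's overdue losses must arrive, so its index becomes accurate. The difficulty is that the learner knows neither how long to pause nor which arm is safe to play meanwhile. HOP fills each pause by repeating its own earlier choices, which multiplies every arm's pull count by at most seven. A dyadic system of counters lets many arms share one wait (Section 4).

The delay term cannot be lowered. Suppose a learner has logarithmic regret whenever the suboptimal arms report at once, however the optimal arm reports. Then it pays \(\Omega(D_c/\alpha)\) on an iid instance (Theorem 2 and Corollary 2). A reporting calendar fixed in advance forces a cost of the same order (Theorem 3). BHO itself can lose a logarithm against our bound (Proposition 1).

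## 2. Model and Algorithm

### 2.1 Rewards, Reporting, and Regret

There are \(K\ge2\) arms and a known horizon \(T\). Arm \(i\) has an iid sequence \(Y_{i,1},Y_{i,2},\ldots\) in \([0,1]\) with mean \(\mu_i\), and its \(m\)-th pull earns \(Y_{i,m}\). The *deficit* of that pull is \(1-Y_{i,m}\).

At the end of each round, the environment reports any subset of the pulls not yet reported, possibly including the current one. Its choice may depend on the actions, on all rewards including future ones, and on its own randomness. The learner sees the multiset of reported (arm, reward) pairs. The protocol of Lancewicki et al. and Han, which we call the *iid model*, is the case in which each arm's (reward, delay) pairs are iid.

Put \(\mu^*=\max_i\mu_i\), \(\Delta_i=\mu^*-\mu_i\) and \(\mathcal I=\{i:\Delta_i>0\}\). If arm \(i\) is pulled \(N_i(T)\) times, the pseudo-regret is \(\Psi_T=\sum_i\Delta_iN_i(T)\), and \(R_T=\mathbb E\Psi_T\). Throughout, \(\delta=(T+1)^{-2}\) and \(\ell=\log(4KT/\delta)>1\).

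### 2.2 Historical Optimism with Pauses

Time \(t\) is the end of round \(t\), after its reports. Let \(m_i(t)\) be the pull count of arm \(i\) and \(X_i(t)\) its total reported deficit. We use the optimistic completion of Lancewicki et al. and the historical index of Han:
\[
\beta_i(t)=\sqrt{\frac{\ell}{2m_i(t)}},\qquad
\rho_i(t)=1-\frac{X_i(t)}{m_i(t)}+\beta_i(t),\qquad
H_i(t)=\min\Bigl\{1,\min_{s\le t}\rho_i(s)\Bigr\}.
\tag{1}
\]
At count zero, \(\beta_i=\rho_i=\infty\). Let \(M(t)=\max_iH_i(t)\). Arm \(i\) is *eligible* if \(H_i(t)+3\beta_i(t)\ge M(t)\).

Each round is either a *decision* or part of a *pause*. We write \(n_i\) for the number of decisions on arm \(i\); the count \(m_i\) also includes its pulls during pauses. For \(k\ge1\), a *depth-\(k\) cell* is an interval \([j2^{-k},(j+1)2^{-k})\) with \(j\) an integer. Powers of two include \(1\). Set
\[
\lambda(n)=\tfrac12(\ell n^2)^{1/3}.
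\]

**Algorithm 1 (HOP).** Begin with zero counts, an empty pool of labels, and a zero counter for every cell. Update (1) after every round. Repeat the following steps, stopping after round \(T\) even inside a pause.

1. *Decision.* Choose an eligible arm \(i\) of least \(m_i\). Record the current values \(M=M(t)\) and \(b=\beta_i(t)\). Pull \(i\), increase \(n_i\) by one, and add a copy of label \(i\) to the pool.
2. *Private pause.* If \(n=n_i\) is a power of two, do the following.
   - (a) If other arms have already reached \(n\) decisions, pull the last of them to have done so for \(n\) rounds.
   - (b) Otherwise, if some arm \(f\ne i\) has \(n_f\ge\lambda(n)\), pull one such arm for \(\lfloor\lambda(n)\rfloor\) rounds.
3. *Shared pauses.* For each \(k\ge1\) with \(3b\le2^{-k}\), add one to the counter of the depth-\(k\) cell containing the recorded \(M\). If that counter now equals \(2k(k+1)s\) for a power of two \(s\), remove any \(s\) labels from the pool and pull them in sorted order.

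The pool never runs short (Lemma A.1). HOP receives only \(K\) and \(T\). Since \(M(t)\) never increases, one counter per depth suffices, and the storage is \(O(K+\log T)\) numbers.

## 3. Guarantees from Realized Cutoffs

Let \(O_i(t,h)\) be the total deficit of the arm-\(i\) pulls that were made by round \(t-h\) and are unreported at time \(t\). For \(0<\gamma\le\Delta_i\) and an integer \(h\ge0\), call \((\gamma,h)\) a *cutoff* for arm \(i\) on a run if
\[
O_i(t,h)\le(\Delta_i-\gamma)\,m_i(t)+\sqrt{\ell m_i(t)/2}\qquad\text{for all }t\le T.
\tag{2}
\]
For example, \((\Delta_i,h)\) is a cutoff if every pull of arm \(i\) is reported within \(h\) rounds. The pair \((\alpha\Delta_i,h)\) is a cutoff if, for every \(m\), at most \(c\Delta_im\) of the first \(m\) pulls miss that deadline.

**Theorem 1 (HOP under arbitrary reporting).** There is an event \(E\), depending only on the rewards and of probability at least \(1-\delta/2\), on which the following holds for every reporting schedule. For every nonempty \(J\subseteq\mathcal I\) and all cutoffs \((\gamma_i,h_i)\), \(i\in J\),
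\[
\sum_{i\in J}\Delta_iN_i(T)\le1022\,\ell\sum_{i\in J}\frac{\Delta_i}{\gamma_i^2}+28000\,V,
\qquad V=\max_{i\in J}\frac{\Delta_ih_i}{\gamma_i}.
\tag{3}
\]
Moreover, each \(i\in J\) satisfies
\[
N_i(T)\le\frac{1022\,\ell}{\gamma_i^2}+42\,h_i\min\Bigl\{\frac1{\gamma_i},\sqrt{\frac{h_i}{\ell}}\Bigr\}.
\tag{4}
\]

No condition is placed on arms outside \(J\). With \(J=\mathcal I\) and \(\gamma_i=\alpha\Delta_i\), the delay term is \(V=\max_ih_i/\alpha\). It has no further dependence on \(K\), on \(T\), or on the spread of the gaps.

In the iid model, let \(D_i\) be the delay of arm \(i\). Han's weighted cutoff \(w_i(c)\) is the least integer \(h\ge0\) with \(\mathbb E[(1-Y_i)\mathbf 1\{D_i>h\}]\le c\Delta_i\). Put \(W_c=\max_{i\in\mathcal I}w_i(c)\), so that \(W_c\le D_c\).

**Corollary 1 (no logarithms in the iid model).** For every \(c\in[0,1)\), HOP satisfies
\[
R_T\le\frac{4089\,S_T}{\alpha^2}+\frac{28000\,W_c}{\alpha}.
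\tag{5}
\]
The same bound holds for \(\Psi_T\) with probability at least \(1-\delta\).

**Table 1. Delay terms, up to absolute constants.** Here \(D=\max_{i\in\mathcal I}h_i\), and \(D_*\) is an optimal-arm quantile. The first row uses ordinary quantiles at \(c=1/4\).

| Result | Delay term | Stated for |
|---|---|---|
| OPSE (Lancewicki et al., Thm. 5) | \((D+D_*)\log K\) | iid delays |
| BHO, PTB (Han, Thms. 1, 2, 4) | \(D\log^2(e\min\{D,T\})/\alpha\) | iid delays |
| RATE (Han, Prop. 1) | \(\sum_i\Delta_ih_i\) | iid delays |
| HOP (Theorem 1) | \(D/\alpha\) | arbitrary reporting |
| Every robust learner (Corollary 2) | \(\Omega(D/\alpha)\) | an iid instance |
| BHO, PTB (Proposition 1) | \(\Omega(D\log D)\) | delays at most \(D\) |

## 4. One Wait per Dyadic Cell

Let \(E\) be the event that, for all \(i\) and \(m\le T\), the average of \(Y_{i,1},\ldots,Y_{i,m}\) is within \(\sqrt{\ell/(2m)}\) of \(\mu_i\). Hoeffding's inequality gives \(\Pr(E^c)\le2KTe^{-\ell}=\delta/2\). Fix a run in \(E\), a set \(J\) and its cutoffs. The rest of the proof is deterministic.

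We first recall Han's completion bound. At positive count, \(\rho_i(t)\) is the sum of three terms: the average reward of the pulls so far, their unreported deficit divided by \(m_i(t)\), and \(\beta_i(t)\). Hence \(H_i(t)\ge\mu_i\) and \(M(t)\ge\mu^*\). For \(i\in J\), let \(B_i(t)\le h_i\) count the pulls of \(i\) in the last \(h_i\) rounds. The unreported deficit is at most \(O_i(t,h_i)+B_i(t)\), so (2) gives
\[
H_i(t)\le\mu^*-\gamma_i+3\beta_i(t)+\frac{B_i(t)}{m_i(t)}.
\tag{6}
\]
A pause removes the last term permanently. If arm \(i\) is idle during the \(h_i\) rounds ending at time \(t_1\), then
\[
H_i(t)\le\mu^*-\gamma_i+3\beta_i(t_1)\qquad\text{for all }t\ge t_1.
\tag{7}
\]
This is trivially true if \(m_i(t_1)=0\).

Put \(Q_i=73\ell/\gamma_i^2\), and let \(q_i\) be the least power of two that is at least \(\max\{Q_i,h_i\}\). Let \(\bar n_i\) be the final value of \(n_i\). Call the \(n\)-th decision on arm \(i\) *mature* if \(n\ge Q_i\). When such a decision is taken, \(m_i\ge n-1\ge72\ell/\gamma_i^2\), so
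\[
3\beta_i\le\gamma_i/4.
\tag{8}
\]

**Lemma 1 (one wait per cell).** Let \(j\in J\) satisfy \(\bar n_j\le q_j\), and consider a mature decision on \(j\) taken at time \(t\). Define the integer \(k\) and the width \(w=2^{-k}\) by
\[
w\le M(t)-\mu^*+\gamma_j/2<2w.
\tag{9}
\]
Then \(k\ge1\), the decision is counted by the depth-\(k\) cell containing \(M(t)\), and it raises that counter to at most \(8k(k+1)q_j\).

**Proof.** Since \(M(t)\le1\) and \(\gamma_j\le\mu^*\), the middle term of (9) is below one, so \(k\ge1\). By (8) and (9), \(3\beta_j(t)\le\gamma_j/4<w\), so the decision is counted.

Suppose the new counter value exceeds \(8k(k+1)q_j\). Then an earlier decision, taken at some time \(t_0\) and counted by the same cell, triggered a shared pause of \(4q_j\) rounds. That pause contained at most \(q_j\) pulls of \(j\), and they were consecutive. So \(j\) was idle for at least \(q_j\ge h_j\) consecutive rounds, ending at some \(t_1\in[t_0,t]\). Eligibility at time \(t\), together with (7) and (8), gives
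\[
M(t)\le H_j(t)+\gamma_j/4\le\mu^*-3\gamma_j/4+3\beta_j(t_1).
\]
By (9), therefore, \(3\beta_j(t_0)\ge3\beta_j(t_1)\ge w+\gamma_j/4\). Indices never increase, and \(M(t_0)\) and \(M(t)\) lie in one cell. Thus
\[
H_j(t_0)+3\beta_j(t_0)\ge H_j(t)+\gamma_j/4+w\ge M(t)+w>M(t_0).
\]
Arm \(j\) was therefore eligible at \(t_0\), with \(3\beta_j(t_0)>w\). The arm chosen at \(t_0\) had \(3\beta\le w\), and hence a larger count than \(j\). This contradicts Step 1. \(\square\)

The final comparison of counts adapts the count-floor argument in Han's Lemma 1.

By (9), only three cells per depth matter, and the arms charged at depth \(k\) have \(\gamma_j<2^{2-k}\). The costs are therefore summable over depths. Private pauses handle the arms with \(\bar n_j>q_j\): there is at most one such arm for each value of \(q_j\), and their costs are bounded by geometric series. Appendix A carries out both sums.

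## 5. Lower Bounds and Policy Costs

Fix \(0<\gamma\le\Delta\le1/32\) and an integer \(h\ge1\), and define an iid instance \(P\) as follows. Arm 1 is Bernoulli\((1/2)\). Arms \(3,\ldots,K\), if any, are Bernoulli with arbitrary means at most \(1/2\). All these arms report at once. Arm 2 has the law used in Han's Proposition E.1:

| (reward, delay) | \((1,h)\) | \((0,h)\) | \((0,\infty)\) |
|---|---|---|---|
| probability | \(1/2-\Delta\) | \(1/2+\gamma\) | \(\Delta-\gamma\) |

Its gap is \(\Delta\). If \(\gamma=\alpha\Delta\), then \(D_c=W_c=h\).

**Theorem 2 (an optimal arm can imitate a suboptimal one).** Let \(a\in[\gamma,1/32]\), \(ah\ge12\) and \(T\ge h/(32a)\). There is an environment \(P'\), in which every suboptimal arm has gap at least \(a\) and reports at once, such that every learner satisfies
\[
R_T(P')\ge\frac{ah}{8}\qquad\text{or}\qquad R_T(P)\ge\frac{\Delta h}{256\,a}.
\]
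The reporting in \(P'\) uses no future rewards.

For \(C\ge1\), call a learner *\(C\)-robust* if \(R_T\le C\ell\sum_{i\in\mathcal I}\Delta_i^{-1}\) whenever all suboptimal arms report at once. By Theorem 1, HOP is \(1023\)-robust.

**Corollary 2 (the delay terms are necessary).** If \(h\ge2^{13}CK\ell\) and \(T\ge h/\gamma\), then every \(C\)-robust learner satisfies
\[
R_T(P)\ge\frac{\Delta h}{256}\min\Bigl\{\frac1\gamma,\sqrt{\frac{h}{8CK\ell}}\Bigr\}.
\tag{10}
\]

**Proof.** Apply Theorem 2 with \(a=\max\{\gamma,\sqrt{8CK\ell/h}\}\). Then \(a\le1/32\) and \(ah\ge12\). Robustness gives \(R_T(P')\le C(K-1)\ell/a<ah/8\), so the second alternative holds. \(\square\)

Once \(h\ge8CK\ell/\gamma^2\), the right side of (10) is \(\Delta h/(256\gamma)\). This matches the delay terms in (3) and (5) up to an absolute constant, for every \(K\).

For fixed \(C\) and \(K\), (10) also matches both branches of the minimum in (4). For the smaller values of \(h\) excluded by the corollary, the delay term of (4) is absorbed by its statistical term.

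The statistical term is known to be necessary. Han's Theorem 5 gives instances with \(D_c=0\) and gaps in \([\Delta,2\Delta]\) that force regret
\[
\frac{K-1}{256\alpha^2\Delta}\log\Bigl(1+\frac{T\alpha^2\Delta^2}{K-1}\Bigr).
\]

The environment \(P'\) reacts to the learner. The next result shows that this is not essential.

**Theorem 3 (a fixed calendar suffices).** Fix \(0<\gamma\le\Delta\le1/32\). For even \(h\), let \(T=\lfloor1/(16\gamma)\rfloor h/2\). There are two-arm environments \(P_h\) and \(P_h'\), whose (reward, delay) pairs are independent across rounds with laws fixed in advance, with the following properties.

- In \(P_h\), the suboptimal arm has gap \(\Delta\), and has cutoff \((\gamma,h)\) with probability at least \(1-\delta\).
- In \(P_h'\), the suboptimal arm has gap \(\gamma\) and reports at once.
- Any learner with \(R_T(P_h')=o(\sqrt T)\) as \(h\to\infty\) has \(R_T(P_h)\ge\Delta h/(128\gamma)\) for all large \(h\).

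Han's analysis of BHO uses the delay law only through (6), so it extends to our model with its squared logarithm. No analysis can remove the logarithms altogether.

**Proposition 1 (rules without pauses lose a logarithm).** For large \(r\), let \(K=r+1\), \(D=2^{7r}\) and \(T=8^rD\). There is an environment with deterministic rewards and all delays at most \(D\) on which HOP has regret \(O(D)\), while every rule that always pulls an arm with \(H_i+\beta_i\ge M\) has regret at least \(D\log_2D/56\).

This class of rules contains BHO at every width \(\theta\le1\), Han's pending-triggered balance (PTB), and the greedy rule on \(H_i\).

## 6. Related Work

The closest work is Han (2026). We take from it the historical index, the balanced choice rule with a larger width, weighted and arm-specific cutoffs, the bound (6), and the instance \(P\). Han's Proposition E.1 proves an \(\Omega(D/\alpha)\) cost for BHO alone; Corollary 2 proves it for all robust learners.

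Han's RATE and NC-lean have the delay term \(\sum_i\Delta_ih_i\) in the iid model, which can be smaller or larger than \(D/\alpha\). Theorem 2 shows the price of that gap factor. For small fixed \(a=\gamma\) and \(T=\lceil h/(32a)\rceil\), these learners have regret linear in \(T\) on the environments \(P'\) as \(h\) grows.

Joulani et al. (2013) bound the cost of delay by the number of outstanding observations. Masoudian et al. (2024) and Schlisselberg et al. (2025) treat stochastic rewards under adversarial delays. Their delays are oblivious and common to all arms, and their reports identify the round.

Waiting for feedback is an old device. It appears in the block policies of Guha et al. (2010) and the bridge periods of Pike-Burke et al. (2018), both of which use knowledge of the delay. Wang et al. (2021) use growing blocks for unknown delays. Wan et al. (2022) prove a lower bound for adversarial losses with a scheduler that holds losses back to disguise the arms. The queue in Theorem 2 is in the same spirit.

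## 7. Conclusion and Limitations

Under arbitrary reporting, the optimal delay term for long suboptimal cutoffs is \(\Theta(D/\alpha)\). The squared logarithm can be removed, and the inverse slack cannot.

The lower bounds concern learners that must tolerate non-iid reporting, so they do not constrain learners designed only for the iid model. The second branches of (4) and (10) differ by a factor of order \(\sqrt{CK}\). HOP needs the horizon, its constants are not optimized, and we report no experiments.

## References

Guha, S., Munagala, K., and Pál, M. (2010). Multiarmed bandit problems with delayed feedback. arXiv:1011.1161.

Han, Z. (2026). Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494.

Joulani, P., György, A., and Szepesvári, C. (2013). Online learning under delayed feedback. *ICML*, PMLR 28, 1453–1461.

Lancewicki, T., Segal, S., Koren, T., and Mansour, Y. (2021). Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, PMLR 139, 5969–5978.

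Masoudian, S., Zimmert, J., and Seldin, Y. (2024). A best-of-both-worlds algorithm for bandits with delayed feedback with robustness to excessive delays. *NeurIPS* 37.

Pike-Burke, C., Agrawal, S., Szepesvári, C., and Grünewälder, S. (2018). Bandits with delayed, aggregated anonymous feedback. *ICML*, PMLR 80, 4105–4113.

Schlisselberg, O., Lancewicki, T., Auer, P., and Mansour, Y. (2025). Improved best-of-both-worlds regret for bandits with delayed feedback. *NeurIPS* 38. arXiv:2505.24193.

Wan, Z., Sun, X., and Zhang, J. (2022). Bounded memory adversarial bandits with composite anonymous delayed feedback. arXiv:2204.12764.

Wang, S., Wang, H., and Huang, L. (2021). Adaptive algorithms for multi-armed bandit with composite and anonymous feedback. *AAAI* 35, 10210–10217.

## Appendix A. Upper-Bound Proof

We keep the notation of Section 4.

### A.1 The cost of pauses

**Lemma A.1.** The pool always holds the labels that Step 3 requests. At all times, \(m_f\le7n_f\) for every arm \(f\).

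**Proof.** A depth-\(k\) counter with value \(x\) has requested either nothing or \(1+2+\cdots+s<2s\) labels, where \(2k(k+1)s\le x\). In both cases this is at most \(x/(k(k+1))\). After \(u\) decisions, the depth-\(k\) counters sum to at most \(u\). All requests therefore total at most \(u\sum_{k\ge1}1/(k(k+1))=u\), the number of labels deposited.

Arm \(f\) receives \(n_f\) pulls in Step 1 and at most \(n_f\) in Step 3.

For each power of two \(n\le n_f\), it serves in Step 2(a) at most once, namely for the next arm to reach \(n\). This adds at most \(2n_f\) pulls.

Step 2(b) is executed at most once for each power of two \(n\), by the first arm to reach it, and it uses \(f\) only if \(\lambda(n)\le n_f\). Since \(\lambda(2n)=2^{2/3}\lambda(n)\), this adds at most \(n_f/(1-2^{-2/3})\le3n_f\) pulls. \(\square\)

### A.2 Bounds for one arm

**Lemma A.2.** Let \(i\in J\). If a mature decision on \(i\) is followed by a private pause of at least \(h_i\) rounds, then it is the last decision on \(i\). In particular, if \(n\ge q_i\) is a power of two and \(\bar n_i>n\), then \(i\) was the first arm to reach \(n\) decisions.

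**Proof.** If the horizon cuts the pause short, no decision follows. Otherwise (7) and (8) give \(H_i+3\beta_i\le\mu^*-\gamma_i/2<M\) at all later times. For the second claim, an arm that is not the first to reach \(n\) receives a pause of \(n\ge h_i\) rounds in Step 2(a). \(\square\)

**Lemma A.3.** If \(i\in J\) and \(\bar n_i>2Q_i\), then
\[
\bar n_i\le3h_i/\gamma_i\qquad\text{and}\qquad\bar n_i\le6\sqrt{h_i^3/\ell}.
\]

**Proof.** Consider a mature decision on \(i\), taken at pull count \(m\). Eligibility, (6) and (8) give
\[
0\le M-\mu^*\le h_i/m-\gamma_i/2.
\tag{A1}
\]
Hence \(h_i\ge1\) and \(m\le2h_i/\gamma_i\). Applying this to the last decision on \(i\) gives \(\bar n_i\le m+1\le3h_i/\gamma_i\).

For the second bound, let \(n\) be the least power of two that is at least \(\max\{Q_i,\sqrt{8h_i^3/\ell}\}\), and write \(\lambda=\lambda(n)\). Then \(\lambda\ge h_i\). Also \(\lambda\le n/8\), because \(n\ge64\ell\). Suppose the \(n\)-th decision on \(i\) occurs, at pull count \(m\ge n-1\ge7n/8\).

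Fix an optimal arm \(*\). We claim that \(m_*\ge7\lambda\) at this decision. This is clear if \(m_*\ge m\). Otherwise \(*\) is ineligible by Step 1, so (A1) gives
\[
3\beta_*<M-H_*\le M-\mu^*\le\lambda/m.
\]
Using \(\ell n^2=8\lambda^3\), we obtain
\[
m_*>\frac{9\ell m^2}{2\lambda^2}=36\lambda\Bigl(\frac mn\Bigr)^2\ge7\lambda.
\]

Lemma A.1 now gives \(n_*\ge\lambda\). So Step 2 pauses arm \(i\) for either \(n\) or \(\lfloor\lambda\rfloor\) rounds, and both are at least \(h_i\). By Lemma A.2,
\[
\bar n_i\le n<2\max\bigl\{Q_i,\sqrt{8h_i^3/\ell}\bigr\}.
\]
The same holds if the \(n\)-th decision never occurs. Since \(\bar n_i>2Q_i\) and \(2\sqrt8<6\), the second bound follows. \(\square\)

Lemmas A.1 and A.3 prove (4), because \(7\cdot2Q_i=1022\ell/\gamma_i^2\).

### A.3 Summation over arms

Every \(i\in J\) satisfies \(\Delta_ih_i\le V\gamma_i\), and therefore \(h_i\le V\). Split \(J\) into
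\[
J_0=\{\bar n_i\le2Q_i\},\qquad J_1=\{2Q_i<\bar n_i\le q_i\},\qquad J_2=\{\bar n_i>\max\{2Q_i,q_i\}\}.
\]
Say that a decision on arm \(i\) costs \(\Delta_i\). The decisions on \(J_0\) and the immature decisions on \(J_1\) together cost at most \(2\sum_{i\in J}\Delta_iQ_i\).

**Mature decisions on \(J_1\).** For \(j\in J_1\) we have \(2Q_j<q_j<2\max\{Q_j,h_j\}\), so \(q_j<2h_j\). Assign each mature decision on \(j\) to its cell from Lemma 1, and let \(x\) be the counter value it produces. With \(c_k=16k(k+1)\), Lemma 1 and (9) give
\[
x\le c_kh_j\le c_kV,\qquad
\Delta_j\le\min\Bigl\{1,\frac{V\gamma_j}{h_j}\Bigr\}\le\min\Bigl\{1,\frac{2^{2-k}c_kV}{x}\Bigr\}.
\]
Decisions assigned to one cell have distinct positive integer values of \(x\). Their total cost is therefore at most \(c_kV\phi(2^{2-k})\), where
\[
\phi(z)=\int_0^1\min\{1,z/y\}\,dy=\begin{cases}z(1+\log(1/z)),&z\le1,\\1,&z>1.\end{cases}
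\]
By (9), a cell used at depth \(k\) meets \([\mu^*,\mu^*+2^{1-k})\), so there are at most three such cells. The total cost is at most
\[
48V\Bigl(2+\sum_{u\ge0}(u+2)(u+3)(1+u\log2)2^{-u}\Bigr)=48(30+68\log2)V\le3703V.
\]

**Decisions on \(J_2\).** By Lemma A.2, each \(i\in J_2\) is the first arm to reach \(q_i\), so these values \(q_i\) are distinct. If \(i,j\in J_2\) and \(q_i<q_j\), then \(i\) is not the first to reach \(q_j\), and the same lemma gives \(\bar n_i\le q_j\).

List the arms of \(J_2\) with \(q_i\le2V\) in increasing order of \(q_i\). Each one except the last costs at most the next value of \(q\) in the list. These values are distinct powers of two, so they sum to at most \(4V\). The last arm costs at most \(3V\) by Lemma A.3.

Any other arm of \(J_2\) has \(q_i>2V\ge2h_i\), and hence \(q_i<2Q_i=146\ell/\gamma_i^2\). By Lemma A.3,
\[
\Delta_i\bar n_i\le6V\gamma_i\sqrt{h_i/\ell}\le6\sqrt{73}\,V\sqrt{2V/q_i}.
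\]
The sum over distinct powers of two \(q_i>2V\) is at most \(6\sqrt{73}\,V/(1-2^{-1/2})\le176V\).

**Total.** Adding these costs gives
\[
\sum_{i\in J}\Delta_i\bar n_i\le146\,\ell\sum_{i\in J}\frac{\Delta_i}{\gamma_i^2}+3886V.
\]
Multiplying by seven (Lemma A.1) proves (3). \(\square\)

### A.4 Proof of Corollary 1

We may assume that \(\mathcal I\ne\varnothing\) and \(W_c<\infty\). Take \(\gamma_i=\alpha\Delta_i\) and \(h_i=w_i(c)\). Let \(D_{i,u}\) be the delay of the \(u\)-th pull of arm \(i\). Then
\[
O_i(t,h_i)\le\sum_{u\le m_i(t)}(1-Y_{i,u})\mathbf 1\{D_{i,u}>h_i\}.
\]
The summands are iid in \([0,1]\), with mean at most \(\Delta_i-\gamma_i\). By Hoeffding's inequality and a union bound over arms and prefixes, (2) holds for all \(i\in\mathcal I\) except with probability \(KTe^{-\ell}=\delta/4\).

Now apply (3) with \(\ell\le4\log(eKT)\). The failure events add at most \(\delta T\le S_T\) to the expectation. \(\square\)

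## Appendix B. Lower Bounds for All Learners

### B.1 Proof of Theorem 2

Let \(Z_1,Z_2,\ldots\) be iid, taking the values \(1,0,\perp\) with probabilities \(1/2-\Delta\), \(1/2+\gamma\) and \(\Delta-\gamma\). In \(P\), the \(k\)-th pull of arm 2 produces the report \(Z_k\) exactly \(h\) rounds later, with no report if \(Z_k=\perp\).

In \(P'\), arm 2 has Bernoulli\((1/2+a)\) rewards \(Y_1,Y_2,\ldots\), independent of the \(Z_k\). Exactly \(h\) rounds after the \(k\)-th pull of arm 2, the environment reports one unreported arm-2 pull whose reward equals \(Z_k\), if there is one. The other arms are as in \(P\). Run both environments with the same \(Z_k\), the same rewards on the other arms, and the same learner randomness.

Put \(n=\lfloor h/(32a)\rfloor\ge h\) and \(g=\lceil h/2\rceil\). For \(y\in\{0,1\}\) and \(k\le n\), define
\[
U_k^y=\sum_{u\le k+g}\mathbf 1\{Y_u=y\}-\sum_{u\le k}\mathbf 1\{Z_u=y\}.
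\]
Then \(\mathbb EU_k^y\ge g(1/2-a)-2an\ge h/8\). Each process has independent increments, and its final variance is at most \((2n+g)/4\le3n/4\). Let \(F\) be the event that all the \(U_k^y\) are nonnegative. Kolmogorov's maximal inequality gives
\[
\Pr(F^c)\le2\cdot\frac{3n/4}{(h/8)^2}\le\frac{3}{ah}\le\frac14.
\]

Let \(\tau\) be the first round of the run in \(P\) at which the number of pulls of arms other than 2 exceeds \(h/2\). Suppose the runs have agreed so far, and \(Z_k\) falls due at the end of a round \(t<\tau\) with \(t\le n\). At least \(g\) of the last \(h\) rounds pulled arm 2, so it has been pulled at least \(k+g\) times. On \(F\), an unreported pull with reward \(Z_k\) is therefore available whenever \(Z_k\ne\perp\). By induction, on \(F\) the two runs take the same actions through round \(\min\{\tau,n\}\).

If \(\Pr(\tau\le n)\ge1/2\), then \(R_T(P')\ge\frac14\cdot a\cdot\frac h2=ah/8\). Otherwise
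\[
R_T(P)\ge\tfrac12\Delta(n-h/2)\ge\frac{\Delta n}4\ge\frac{\Delta h}{256a}.\qquad\square
\]

### B.2 Proof of Theorem 3

Put \(g=h/2\), \(n=\lfloor1/(16\gamma)\rfloor\), \(p=1/2+\gamma\), \(p'=1/2-\gamma\) and \(g'=\lfloor gp/p'\rfloor\). Thus \(T=ng\). In both environments, arm 1 pays \(1/2\) and reports at once. Arm 2 is Bernoulli and never reports a success.

- In \(P_h\), arm 2 fails with probability \(1/2+\Delta\). With probability \(p\), a pull in a round of \(((b-1)g,bg]\) is a failure that is reported at time \((b+1)g\). The remaining failures, of probability \(\Delta-\gamma\), are never reported.
- In \(P_h'\), arm 2 fails with probability \(p'\). Every failure in a round of \(((b-1)g',bg']\) is reported at time \((b+1)g\).

The second calendar is feasible because \(b(g'-g)\le2\gamma ng/p'\le g\) for \(b\le n\). Finite delays in \(P_h\) are below \(h\), so the cutoff claim follows as in A.4.

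Suppose \(R_T(P_h')=o(\sqrt T)\). By Markov's inequality, there is \(r_g=o(\sqrt g)\) such that \(N_1(T)\le r_g\) with probability \(1-o(1)\) in \(P_h'\).

Couple the two runs with common learner randomness, one batch of reports at a time. Suppose they agree until batch \(b\) is released, and arm 1 has been pulled at most \(r_g\) times. The outcomes that determine this batch have affected nothing observed so far. The batch sizes are therefore conditionally Binomial\((u,p)\) and Binomial\((u',p')\), with \(0\le g-u\le r_g\) and \(0\le g'-u'\le r_g\).

Both means are \(gp+o(\sqrt g)\), and the variances are asymptotic to \(gpp'\) and \(gp^2\). By the local de Moivre–Laplace theorem, the total variation distance tends to that between \(N(0,p')\) and \(N(0,p)\), uniformly in such \(u,u'\). The second normal density is at least \(\sqrt{p'/p}\ge1-2\gamma\) times the first, so the limit is at most \(2\gamma\).

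Under maximal couplings, the runs separate while arm 1 has at most \(r_g\) pulls with probability at most \(2\gamma n+o(1)\le1/8+o(1)\). Hence \(N_1(T)\le r_g\) with probability at least \(7/8-o(1)\) in \(P_h\), and
\[
R_T(P_h)\ge(7/8-o(1))\Delta T.
\]
The claim follows from \(T\ge h/(64\gamma)\). \(\square\)

## Appendix C. A Lower Bound for Rules without Pauses

We prove Proposition 1. Arm 0 pays \(1/2\) and reports at once. For \(1\le k\le r\), arm \(k\) pays \(1/2-\Delta_k\), where
\[
\Delta_k=8^{-k},\qquad s_k=\Bigl\lfloor\frac{\ell}{8\Delta_k^2}\Bigr\rfloor,\qquad e_k=\frac{D}{8\Delta_k}.
\]
The first \(s_k\) pulls of arm \(k\) are reported at once, and later pulls are delayed by \(D\). At its \(e_k\)-th pull, all its outstanding reports are released, and from then on it reports at once.

Since \(\ell=O(r)\), for large \(r\) we have
\[
3r\ell/\Delta_r^2\le D/2.
\tag{C1}
\]
In particular, \(e_k\ge D>2\ell/\Delta_k^2>s_k\). Each \((\Delta_k,D)\) is a cutoff and \(E\) is certain, so Theorem 1 bounds the regret of HOP by \(O(\ell8^r+D)=O(D)\).

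Now take a rule that always pulls an arm with \(H_i+\beta_i\ge M\). Stage 1 starts at time zero. Stage \(k\) ends, and stage \(k+1\) starts, when arm \(k\) reaches \(e_k\) pulls. We show by induction that all arms \(j\ge k\) have count at most \(s_k\) when stage \(k\) starts, and that
\[
H_k\ge1/2+\Delta_k
\tag{C2}
\]
before every round of stage \(k\).

*Pulls of other arms.* Suppose (C2) has held so far. An arm with no outstanding reports has \(H_j+\beta_j\le\mu_j+2\beta_j\). Arms \(1\le j<k\) have \(2\beta_j<\Delta_j\), so they are not pulled. Arm 0 and the arms \(j>k\) can be pulled only at counts of at most \(2\ell/\Delta_k^2\). The counts of arms \(j>k\) thus stay at most \(3\ell/\Delta_k^2\le s_{k+1}\), so these arms continue to report at once. By (C1), the stage so far contains at most \(D/2\) pulls of arms other than \(k\).

*The index of arm \(k\).* At a positive count \(m<e_k\), with \(U\) reports outstanding,
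\[
\rho_k\ge1/2-\Delta_k+U/(2m)+\beta_k.
\]
It suffices to show that \(U/(2m)+\beta_k\ge2\Delta_k\). There are three cases.

- If \(m\le s_k\), then \(\beta_k\ge2\Delta_k\). This also gives (C2) at the start of the stage.
- If \(m>s_k\) and no delayed report has arrived, put \(y=s_k/m\). Then \(U/(2m)+\beta_k\ge(1-y)/2+2\Delta_k\sqrt y\ge2\Delta_k\).
- If a delayed report has arrived, then the last \(D\) rounds lie in the stage and follow pull \(s_k+1\). Hence \(U\ge D/2\), and \(U/(2m)\ge D/(4e_k)=2\Delta_k\).

This completes the induction. Stage \(k\) lasts at most \(e_k+D/2\le2e_k\) rounds, so all stages end by \(T=8^rD\). The regret is at least
\[
\sum_{k=1}^r\Delta_ke_k=\frac{rD}{8}=\frac{D\log_2D}{56}.\qquad\square
\]
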